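# Seeded Graph Matching on Arbitrary Sparse Graphs: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Seeded graph matching recovers the node correspondence between two noisy copies of a graph from a few revealed pairs. Learned matchers such as SeedGNN work with few seeds across very different kinds of graphs, but comparable guarantees are known only for specific random graph models. This paper proves such a guarantee for every sparse graph after a small random perturbation. Take any graph on $n$ nodes with maximum degree at most $\Delta$, where $\log n\ll\Delta= n^{o(1)}$. Add $d$ random edges per node, and draw two copies that keep each edge with constant probability $s$. We show that: 1) for $s\ge1/2$, a polynomial-time algorithm that does not know the graph recovers the matching exactly from $n^{o(1)}$ seeds once $d\ge C\sqrt{\Delta\log n}$; 2) this amount of perturbation is optimal up to the constant, even if computation is unlimited and half of the nodes are seeds; 3) for every smaller constant $s$, a vanishing fraction of random edges still suffices. As a consequence, the seedless problem is solvable in time $\exp(n^{o(1)})$. The main tool is an inequality showing that personalized PageRank on an arbitrary graph is stable under edge subsampling, in a Rényi-type divergence.

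## 1 Introduction

Graph matching asks for the hidden node correspondence between two similar graphs. It is used to link accounts across social networks, to align protein networks, and to register shapes. In the seeded version, a few correct pairs are given in advance. The standard noise model [17] produces the two graphs from one parent graph by keeping each edge with probability $s$, independently in each copy. When the parent is a sparse Erdős–Rényi graph, Mossel and Xu [14] showed that $n^{\epsilon}$ seeds suffice for exact recovery in polynomial time.

Yu, Xu and Lin [23] trained a graph neural network, SeedGNN, on Erdős–Rényi and Facebook graphs, and found that it also performs well on three-dimensional meshes. Their experiments suggest that the ability to match from few seeds does not depend on the category of the graph. Two obstacles stand in the way of such a theorem. First, the known proofs use precise estimates on how neighborhoods grow and intersect in a given random model. These estimates fail in graphs with dense clusters, geometry or near-symmetries. Second, the statement is false in the worst case. If the parent consists of $n/\Delta$ disjoint copies of one graph, then all but one of the copies need a seed. This example is fragile, however, so in the spirit of smoothed analysis [19] we ask:

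*Is there one efficient algorithm that needs only a few seeds on every sparse graph, once that graph is slightly perturbed?*

We show that there is, and for $s\ge1/2$ we determine how much perturbation is needed. Let the parent be an arbitrary unknown graph of maximum degree at most $\Delta$, with $\log n\ll\Delta=n^{o(1)}$, plus $d$ random edges per node. The problem changes character at

$$d\asymp\sqrt{\Delta\log n}.$$

Above this level, $n^{o(1)}$ seeds give exact recovery in polynomial time (Theorem 1), and without seeds time $\exp(n^{o(1)})$ suffices (Theorem 3). Below it, exact recovery is impossible on some graphs even when half of the nodes are seeds (Theorem 2). At the threshold, the number of random edges per node is a vanishing fraction of $\Delta$. Theorem 1 also allows any constant $s$, with a larger but still vanishing fraction. It allows hubs of unbounded degree as well, in which case all nodes of degree at most $\Delta$ are matched.

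Like SeedGNN, our algorithm works on node-pairs. It combines witnesses from all hops, masks out most pairs, and uses the remaining pairs as new seeds. Two ideas make this provable on an arbitrary graph.

The first is that *random walks survive subsampling*. Deleting edges distorts a walk only at steps where few paths merge, and at such steps the walk gains entropy. The entropy is at most $\log n$, so the total distortion is limited to a factor $n^{o(1)}$. Lemma 1 turns this into a deterministic inequality that uses no tree structure and no expansion.

The second is to *count missing witnesses*. Two nodes may share almost all their neighbors, and when the new seeds are imprecise a fake pair can have more witnesses than a true pair. We instead estimate how many neighbors of one node have no possible partner among the *parent* neighbors of the other. This number is nearly zero for a true pair and of order $d$ for a fake pair. Although the parent is hidden, the number can be estimated within $O(\sqrt{\Delta\log n})$ when $s\ge1/2$.

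## 2 Further Related Work

**Seeded algorithms.** Witness counting and percolation were analyzed in [11, 21]. For Erdős–Rényi parents with $np\le n^\epsilon$, $\epsilon<1/6$ and $nps^2-\log n\to\infty$, Mossel and Xu [14] need $n^{3\epsilon}$ seeds. Up to the constants, this is the case of our theorem in which the arbitrary graph is empty. Few-seed guarantees are also known for Chung–Lu graphs [22]. Zhang et al. [24] proposed personalized PageRank scores for seeded matching. Our first module is a variant of their idea, and what we add is its guarantee on arbitrary graphs.

**Seedless algorithms.** For Erdős–Rényi parents, polynomial-time algorithms exist above Otter's threshold [13], and at any constant correlation when the degree is polynomial [7]; see also [4]. Random geometric graphs are treated in [10]. Inhomogeneous models are studied information-theoretically in [18, 20]. Ding, Fei and Wang [6] give an efficient algorithm for unknown inhomogeneous edge probabilities, but require correlation $1-O(\log^{-2}n)$. In our model, the two indicators of each non-random edge are independent. With adversarial noise and no perturbation, robust graph isomorphism is hard under the random 3XOR hypothesis [15].

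**Smoothed graph isomorphism.** Gaudio, Rácz and Sridhar [8] and Anastos, Kwan and Moore [1] studied the noiseless case $s=1$. The latter show that color refinement succeeds on every graph after flipping about $\log n$ random pairs per node. To our knowledge, ours is the first such result for matching under constant noise. Theorem 2 shows that noise raises the required perturbation to $\sqrt{\Delta\log n}$.

**Borrowed techniques.** Deleting nodes to create independence, and enumerating seeds to obtain a seedless algorithm, both appear in [14]. Our level-set argument follows the method of [12, 2]. The estimator in Section 4.4 is of Good–Toulmin type [9], with the smoothing of [16] when $s<1/2$.

## 3 Problem Definition

Let $\mathcal B$ be an arbitrary *base graph* on $V=\{1,\dots,n\}$. Let $\mathcal R\sim\mathcal G(n,p)$ and $d=np$. The parent graph is $\mathcal G_0=\mathcal B\cup\mathcal R$. We obtain $\mathcal G_1$ and $\mathcal G_2$ by keeping each edge of $\mathcal G_0$ with probability $s$, independently for each edge and each graph. The nodes of $\mathcal G_2$ are then relabeled by a uniformly random permutation $\pi$.

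A node-pair $(x,y)$ is *true* if $y=\pi(x)$ and *fake* otherwise. Each true pair is revealed as a seed independently with probability $\theta$. The goal is to recover $\pi$ from $\mathcal G_1$, $\mathcal G_2$ and the seeds. The algorithm knows neither $\mathcal B$ nor which edges are random.

Throughout, $s\in(0,1)$ is a constant. For an integer $\Delta$, let $V_\Delta$ be the set of nodes of degree at most $\Delta$ in $\mathcal B$. "With high probability" means with probability $1-o(1)$, uniformly over $\mathcal B$.

## 4 The Proposed Method

The algorithm has three modules. The first discards most fake pairs, the second leaves each node a short list of candidates, and the third uses these lists to test every pair.

**Notation.** We write $\mathbf A_i$, $N_i(x)$ and $\deg_i(x)$ for the adjacency matrix, neighborhoods and degrees of $\mathcal G_i$. The algorithm is given $s,d,\theta$ and an integer $\Delta\ge d$. Set

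$$\Lambda=\frac{d^2}{\Delta},\qquad Q=\Delta\, n^{1/\log\Lambda},\qquad \Delta'=\frac{10\Delta}{s},\qquad r=\Big\lceil\frac{\log n}{5\log\Delta}\Big\rceil,\qquad \sigma=\frac{Q^{\kappa+25}}{n},$$

where $\kappa=\kappa(s)$ is the constant in Lemma 3. By discarding seeds at random, we may assume $\theta=Q^{\kappa+1}\sigma$.

### 4.1 Random Deletions

Give each node of $\mathcal G_1$ and each node of $\mathcal G_2$ an independent uniform color in $\{1,\dots,\Delta\}$. A *deletion* is a pair $D=(D_1,D_2)$, where $D_i$ is a union of color classes of $\mathcal G_i$ and at most five classes are used in total. Let $\mathcal G_i^D$ be $\mathcal G_i$ with the nodes of $D_i$ removed. Trying all colors lets us delete a node from both graphs without knowing its partner.

### 4.2 Diffusion Module

Let $a$ be a symmetric nonnegative matrix, let $\omega$ assign each node a weight in $[0,1]$, and let $o$ be a node with $\omega(o)=1$. The *PageRank* of $(a,\omega)$ from $o$ is the solution $\varphi_o$ of

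$$d\,\varphi_o(x)+\sum_y a_{xy}\,\omega(y)\big(\varphi_o(x)-\varphi_o(y)\big)=d\,\mathbf 1\{x=o\}\qquad\text{for all }x. \tag{1}$$

It describes a walk that jumps from $x$ to $y$ at rate $a_{xy}\omega(y)$ and stops at rate $d$. The system is strictly diagonally dominant with nonpositive off-diagonal entries, so its solution is unique and nonnegative. Multiplying row $x$ by $\omega(x)$ makes the system symmetric. Hence $\sum_x\omega(x)\varphi_o(x)=1$, and $\varphi_o(w)=\varphi_w(o)$ whenever $\omega(w)=1$.

We use the weights to suppress hubs. Let $\chi(t)=\min\{1,\max\{0,5-t\}\}$. For a deletion $D$, let $\omega_i^D(x)=\chi(\deg_{\mathcal G_i^D}(x)/\Delta)$. If $x$ and $w$ are nodes of $\mathcal G_i^D$ of weight $1$, let $P_i^D(x,w)$ be the value at $w$ of the PageRank of $(\mathcal G_i^D,\omega_i^D)$ from $x$. Otherwise let $P_i^D(x,w)=0$. Thus $P_i^D$ is symmetric with row sums at most $1$. The module outputs

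$$W^D=\big\{(x,y):\ P_1^D(x,w)\ge\sigma\text{ and }P_2^D(y,w')\ge\sigma\text{ for some seed }(w,w')\big\}.$$

### 4.3 Masking Module

Let $D$ use at most three classes. Fix a node $x$ of degree at most $\Delta'$ in $\mathcal G_1^D$, and a color $j$. Form $D'$ from $D$ by adding the class of $x$ in $\mathcal G_1$ and class $j$ of $\mathcal G_2$.

The *candidates* are the nodes of $\mathcal G_2^D$ with color $j$ and degree at most $\Delta'$ in $\mathcal G_2^D$. A candidate $y$ *covers* a node $x'$ if $(x',y')\in W^{D'}$ for some neighbor $y'$ of $y$ in $\mathcal G_2^D$. We say that $x$ *nominates* $y$ if, for some set of $r$ neighbors of $x$ in $\mathcal G_1^D$, the node $y$ is the only candidate that covers all of them.

Do this for all $x$ and $j$, and again with the roles of the two graphs exchanged. The *list* $H^D(x)$ consists of the nodes $y$ such that $x$ and $y$ nominate each other. It is empty for $x\in D_1$. The lists depend only on $\mathcal G_1^D$, $\mathcal G_2^D$, the colors and the seeds.

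### 4.4 Testing Module

If $s\ge1/2$, let $g(k)=(1-1/s)^k$. If $s<1/2$, let

$$g(k)=(1-1/s)^k\,\mathbb P\{L\ge k\},\qquad L\sim{\rm Binom}\big(\ell,s(2-s)\big),\qquad \ell=\Big\lceil\frac{\log(\Delta/\log n)}{2\log(3-2s)}\Big\rceil .$$

This function is chosen so that $g({\rm Binom}(m,s))$ estimates $\mathbf 1\{m=0\}$.

Fix a node-pair $(u,v)$ and a color $j$. Let $D$ consist of the class of $u$ in $\mathcal G_1$, the class of $v$ in $\mathcal G_2$, and class $j$ of $\mathcal G_2$. Let $X$ be the set of $x\in N_1(u)\setminus D_1$ such that $\deg_1(x)\le4\Delta$ and $H^D(x)$ is disjoint from the lists of all other nodes of $N_1(u)$. Define

$$T_j(u,v)=\sum_{x\in X}g\big(|H^D(x)\cap N_2(v)|\big). \tag{2}$$

The algorithm *accepts* $(u,v)$ if $\deg_1(u)\le4\Delta$, $\deg_2(v)\le4\Delta$, and $T_j(u,v)\le sd/8$ for every $j$.

## 5 Theoretical Study

Define

$$\beta(s)=\frac12\quad\text{for }s\ge\frac12,\qquad\qquad \beta(s)=\frac{\log\frac1{1-s}}{2\log(3-2s)}\in\Big(0,\frac12\Big)\quad\text{for }s<\frac12 .$$

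Our main result is the following theorem, proved in Appendix A.

**Theorem 1.** *There are constants $C_0,C_1$, depending only on $s$, such that the following holds. Let $\mathcal B$ be any graph with $|V_\Delta|\ge n/2$. Suppose that*

$$C_0\,\Delta\Big(\frac{\log n}{\Delta}\Big)^{\beta(s)}\le d\le\Delta \tag{3}$$

*and*

$$n\theta\ \ge\ Q^{C_1}=\Big(\Delta\, n^{1/\log(d^2/\Delta)}\Big)^{C_1}. \tag{4}$$

*Then, with high probability, the algorithm accepts $(x,\pi(x))$ for every $x\in V_\Delta$ and accepts no fake pair. It uses $O(n^3\Delta^5)$ arithmetic operations.*

Under (3) we have $d^2/\Delta\ge\log n$. So the number of seeds required is at most $\Delta^{O(1)}n^{O(1/\log\log n)}$, which is $n^{o(1)}$ when $\Delta=n^{o(1)}$. If $\mathcal B$ has maximum degree at most $\Delta$, the recovery is exact.

The theorem also covers heavy-tailed degrees. Let $\mathcal B$ be any graph whose average degree $\bar d$ satisfies $\log n\ll\bar d=n^{o(1)}$, and let $\Delta/\bar d\to\infty$ slowly. Then $|V_\Delta|=(1-o(1))n$, and (3) holds for some $d=o(\bar d)$. Thus, after an $o(1)$ fraction of random edges is added, $n^{o(1)}$ seeds suffice to match almost all nodes without error.

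For $s\ge1/2$, the lower bound in (3) reads $d\ge C_0\sqrt{\Delta\log n}$. The next theorem, proved in Appendix B, shows that this is optimal up to the constant.

**Theorem 2.** *There is a constant $c=c(s)>0$ such that the following holds. Suppose that $\log n\le\Delta\le n^{1/4}$, $d\le c\sqrt{\Delta\log n}$ and $\theta\le1/2$. Then for every estimator there is a base graph of maximum degree at most $\Delta$ on which it recovers $\pi$ with probability $o(1)$.*

Finally, the seeds can be guessed. The proof is in Appendix C.

**Theorem 3.** *Let $\mathcal B$ be any graph of maximum degree at most $\Delta=n^{o(1)}$, and assume (3). Then $\pi$ can be recovered with high probability, without seeds, in time $\exp(O(Q^{C_1}\log n))=\exp(n^{o(1)})$.*

Complexity and limitations are discussed in Appendices D and E.

## Appendix A. Proof of Theorem 1

**Notation.** The algorithm does not depend on node labels, so we take $\pi$ to be the identity. Each unordered pair $e$ carries independent variables $R_e\sim{\rm Bern}(p)$ and $\xi_e^1,\xi_e^2\sim{\rm Bern}(s)$. Here $R_e$ indicates $e\in\mathcal R$, and $\mathbf A_i(e)=\mathbf A_0(e)\xi_e^i$ for $i=1,2$. Put

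$$\mathbf A_\cap(e)=\mathbf A_0(e)\xi_e^1\xi_e^2,\qquad \mathbf R_\cap(e)=R_e\xi_e^1\xi_e^2,\qquad V^D=V\setminus(D_1\cup D_2).$$

A node $x$ is *moderate* if $\deg_0(x)\le\Delta'$. We write $\|\cdot\|$ for the operator or Euclidean norm, and $\mathbf J$ for the all-ones matrix.

The letter $C$ denotes constants that depend only on $s$ and may change from line to line. We choose $C_0$ large relative to them, set $C_1=2\kappa+26$ with $\kappa\ge12$, and take $n$ large. Since $\theta\le1$, conditions (3) and (4) give

$$\Delta\le Q\le n^{1/50},\qquad d\ge C_0\sqrt{\Delta\log n}\ge C_0^2\log n,\qquad \log n\le\Lambda\le d. \tag{5}$$

In particular, there are at most $(2\Delta+1)^5\le n$ deletions.

We state seven lemmas and deduce the theorem. Their proofs follow in Appendix A.1. The first is the stability inequality. It is deterministic, and it says that $\mu$ can rarely be much smaller than $\rho$.

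**Lemma 1.** *Let $a,b$ be symmetric nonnegative matrices on a finite set $U$, with $sa\le b$ entrywise. Let $\omega:U\to(0,1]$ with $\omega(o)=1$, and put $k_a(x)=\sum_ya_{xy}\omega(y)$. Suppose that the PageRank $\rho$ of $(a,\omega)$ from $o$ is positive. Let $\mu:U\to(0,\infty)$ satisfy*

$$(d+k(x))\,\mu(x)-\sum_yb_{xy}\,\omega(y)\,\mu(y)\ \ge\ d\,\mathbf 1\{x=o\}\qquad\text{for all }x\in U, \tag{6}$$

*for some function $k\le k_a+d/4$. If $\delta\in(0,1]$ and $(3/s)^{2/\delta}\|a-b\|\le d/4$, then*

$$\sum_{x\in U}\omega(x)\,\frac{\rho(x)^{2+\delta}}{\mu(x)}\le2 .$$

We will apply it with weights that depend only on $\mathcal G_0$. Let $\zeta=C_2\sqrt{(\log n)/\Delta}$ for a large constant $C_2=C_2(s)$. By (5) we may assume $\zeta\le1$. From now on, except in the proof of Lemma 1,

$$\omega(x)=\frac1\Delta\Big\lfloor\Delta\,\chi\Big(\frac{s\deg_0(x)}{\Delta}+\zeta\Big)\Big\rfloor .$$

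**Lemma 2.** *With high probability, the following hold for $i=1,2$ and every deletion $D$.*

*(a) Every node of $V_\Delta$ has $\deg_0\le3\Delta$. Every color class has at most $2n/\Delta$ nodes, and contains at most $\log n$ of the $\mathcal G_0$-neighbors of any moderate node.*

*(b) We have $\omega=1$ on $V_\Delta$, and $\omega\le\omega_i^D\le\omega+3\zeta$ on $V\setminus D_i$. A node that is not moderate has $\omega=0$ and $\deg_i>4\Delta$.*

*(c) The restriction of $\mathbf A_i-\mathbf A_\cap/s$ to the moderate nodes has norm at most $C\sqrt\Delta$. For every moderate $x$, we have $\big|\sum_y(\mathbf A_i-\mathbf A_\cap/s)(x,y)\,\omega(y)\big|\le C\sqrt{\Delta\log n}$.*

*(d) We have $\|\mathbf R_\cap-ps^2\mathbf J\|\le C\sqrt d$. Every moderate node has at least $0.4s^2d$ neighbors in $\mathbf R_\cap$ that lie in $V_\Delta\cap V^D$.*

The next two lemmas analyze the diffusion module. A row of $P_i^D$ has at most $1/\sigma$ entries of size at least $\sigma$. Lemma 3 says that the two graphs share almost this many.

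**Lemma 3.** *There is a constant $\kappa=\kappa(s)\ge12$ such that the following holds on the event of Lemma 2. For every deletion $D$, every $o\in V_\Delta\cap V^D$ and every $\sigma\in[10/n,Q^{-\kappa}]$, at least $Q^{-\kappa}/\sigma$ nodes $w$ satisfy both $P_1^D(o,w)\ge\sigma$ and $P_2^D(o,w)\ge\sigma$.*

**Lemma 4.** *With high probability, for every deletion $D$, the relation $W^D$ contains $(x,x)$ for all $x\in V_\Delta\cap V^D$, and has at most $n\Delta^{-23}$ pairs in each row and each column.*

The masking module keeps the true pairs while making the lists short.

**Lemma 5.** *Let $D$ range over the deletions with at most three classes. Each list $H^D(x)$ has at most $n^{1/4}$ nodes, and for each $D$ each node lies in at most $n^{1/4}$ lists. With high probability, $x\in H^D(x)$ for every such $D$ and every moderate $x\in V^D$.*

It remains to analyze the test. With $D$ and $X$ as in (2), define the number of *missing witnesses*

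$$M_j(u,v)=\big|\{x\in X:\ H^D(x)\cap N_0(v)=\emptyset\}\big| .$$

**Lemma 6.** *With high probability, the following hold for all moderate $u,v$. If $u=v$, then $M_j(u,v)\le2\log n$ for every $j$. If $u\ne v$, then $M_j(u,v)\ge sd/4$ for some $j$.*

**Lemma 7.** *Let $\eta=((\log n)/\Delta)^{\beta(s)}$. Then $g(0)=1$ and $\|g\|_\infty\le3\eta\sqrt{\Delta/\log n}$. Moreover, $|\mathbb E\,g({\rm Binom}(m,s))|\le\eta/s$ for every $m\ge1$.*

**Proof of Theorem 1.** Fix $u,v,j$. Condition on everything except the variables $\xi^2_e$ with $v\in e$. Since $v\in D_2$, this determines $H^D$ and $X$, as well as $\mathcal G_0$. Suppose that $u$ is moderate, so that $|X|\le\Delta'$.

The lists $H^D(x)$ for $x\in X$ are disjoint. Hence the counts in (2) are independent, with laws ${\rm Binom}(|H^D(x)\cap N_0(v)|,s)$. By Lemma 7 and Hoeffding's inequality, with probability at least $1-2n^{-8}$,

$$|T_j(u,v)-M_j(u,v)|\le\frac{\Delta'\eta}{s}+4\|g\|_\infty\sqrt{\Delta'\log n}\le C\Delta\eta\le\frac{sd}{10}.$$

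The last step uses (3). Take a union bound over $u,v,j$, and assume the events of Lemmas 2 and 6.

By Lemma 2(b), both nodes of an accepted pair are moderate. A fake pair of moderate nodes has $T_j\ge sd/4-sd/10>sd/8$ for some $j$, so it is rejected. If $u\in V_\Delta$, then $u$ has degree at most $3\Delta$ in both graphs, and $T_j(u,u)\le2\log n+sd/10\le sd/8$ for all $j$. So $(u,u)$ is accepted. The running time is bounded in Appendix D. ∎

### A.1 Postponed Proofs

**Proof of Lemma 1.** Put $Z=(3/s)^{2/\delta}$, $f=\rho^{2+\delta}/\mu$ and $\Phi=\sum_x\omega(x)f(x)$. For an ordered pair $(x,y)$, write

$$t=\frac{\rho(y)}{\rho(x)},\qquad m=\frac{\mu(y)}{\mu(x)},\qquad F=\frac{f(y)}{f(x)},\qquad \psi=\min\Big\{m,\frac{Z^2F}{m}\Big\}.$$

Note that $Fm=t^{2+\delta}$. We bound from both sides the sum

$$\Sigma=\sum_{x,y}\omega(x)\omega(y)f(x)\big[(2+\delta)a_{xy}\,t-b_{xy}\,m\big].$$

*Step 1: a pointwise inequality.* We claim that

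$$(2+\delta)a_{xy}\,t-b_{xy}\,m\ \le\ a_{xy}(F+\delta)+(a_{xy}-b_{xy})\,\psi. \tag{7}$$

Both sides are linear in $(a_{xy},b_{xy})$, which is a nonnegative combination of $(0,1)$ and $(1,s)$. At $(0,1)$, the claim is $\psi\le m$. At $(1,s)$, it reads

$$(2+\delta)t\le F+\delta+sm+(1-s)\psi .$$

If $\psi=m$, this is the weighted AM–GM inequality $F+m+\delta\cdot1\ge(2+\delta)(Fm)^{1/(2+\delta)}$.

Otherwise $m^2>Z^2F$, and we show that $F+sm\ge3t$. Let $t_0=(3/s)^{1/\delta}$. If $t\ge t_0$, then $F+sm\ge2\sqrt{s\,t^{2+\delta}}\ge2\sqrt3\,t$. If $t<t_0$, then $m^3>Z^2t^{2+\delta}$ gives

$$(m/t)^3>Z^2t^{\delta-1}\ge Z^2/t_0\ge(3/s)^3,$$

so $sm\ge3t$. This proves (7).

*Step 2: the upper bound.* For $z>0$, let $e(z)=z^{-1}\mathbf 1_{[0,z^2]}$. This is a unit vector in $L^2(\mathbb R)$, and $\langle e(z),e(z')\rangle=\min\{z/z',z'/z\}$. Let $h=\mu/\sqrt f$, so that $h(y)/h(x)=m/\sqrt F$. Then

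$$\omega(x)\omega(y)f(x)\,\psi=Z\,\langle\mathbf u_x,\mathbf v_y\rangle,$$

where

$$\mathbf u_x=\omega(x)\sqrt{f(x)}\;e(Zh(x)),\qquad \mathbf v_y=\omega(y)\sqrt{f(y)}\;e(h(y)).$$

Both $\sum_x\|\mathbf u_x\|^2$ and $\sum_y\|\mathbf v_y\|^2$ are at most $\Phi$. So the last term of (7) contributes at most $Z\|a-b\|\Phi\le d\Phi/4$ to $\Sigma$. Since $a$ is symmetric and $f(x)F=f(y)$, we obtain

$$\Sigma\le(1+\delta)\sum_x\omega(x)f(x)k_a(x)+\frac d4\,\Phi .$$

*Step 3: the lower bound.* Dividing (1) by $\rho(x)$ and (6) by $\mu(x)$ gives

$$\sum_ya_{xy}\omega(y)\,t=d+k_a(x)-\frac{d\,\mathbf 1\{x=o\}}{\rho(o)},\qquad \sum_yb_{xy}\omega(y)\,m\le d+k_a(x)+\frac d4-\frac{d\,\mathbf 1\{x=o\}}{\mu(o)} .$$

With $q=\rho(o)/\mu(o)$, it follows that

$$\Sigma\ge(1+\delta)\sum_x\omega(x)f(x)\big(d+k_a(x)\big)-\frac d4\,\Phi-d\,\rho(o)^\delta\big((2+\delta)q-q^2\big).$$

Now $\rho(o)\le1$ and $(2+\delta)q-q^2\le(1+\delta/2)^2\le1+2\delta$. Comparing the two bounds gives $(\tfrac12+\delta)\Phi\le1+2\delta$, that is, $\Phi\le2$. ∎

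**Proof of Lemma 2.** We use the following result of Bandeira and van Handel [3, Corollary 3.12 and Remark 3.13]. Let $\mathbf E$ be a symmetric matrix of order at most $n$. Suppose its entries on and above the diagonal are independent, centered and bounded by $K$, and the variances in each row sum to at most $\nu$. Then, for an absolute constant $C'$ and all $t\ge0$,

$$\mathbb P\{\|\mathbf E\|\ge C'\sqrt\nu+t\}\le n\,e^{-t^2/(C'K^2)}. \tag{8}$$

(a) By the Chernoff bound and (5), all degrees in $\mathcal R$ are at most $2d$, and all classes have at most $2n/\Delta$ nodes. A fixed set of at most $\Delta'+1$ nodes has at least $k$ nodes in a given class with probability at most $(11/s)^k/k!$. This is smaller than every power of $1/n$ when $k\ge\log n$.

(b) Condition on $\mathcal G_0$. By Hoeffding's inequality and (a), every moderate $x\notin D_i$ satisfies

$$|\deg_{\mathcal G_i^D}(x)-s\deg_0(x)|\le C\sqrt{\Delta\log n}+5\log n\le\zeta\Delta .$$

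The function $\chi$ is nonincreasing and 1-Lipschitz, and $1/\Delta\le\zeta$. Hence $\omega(x)\le\omega_i^D(x)\le\omega(x)+3\zeta$.

If $x$ is not moderate, apply the same estimates to a fixed set of $\lfloor\Delta'\rfloor+1$ of its neighbors. Its degree then exceeds $5\Delta$ after any deletion, including the empty one, so $\omega(x)=\omega_i^D(x)=0$. For $x\in V_\Delta$, we have $s\deg_0(x)/\Delta+\zeta\le4$, so $\omega(x)=1$.

(c) Given $\mathcal G_0$, the weights $\omega$ are fixed. The entries of $\mathbf A_i-\mathbf A_\cap/s$ are independent, centered and bounded by $1/s$, and they vanish off the edges of $\mathcal G_0$. Apply (8) and Hoeffding's inequality.

(d) The graph $\mathbf R_\cap$ has law $\mathcal G(n,ps^2)$, so (8) gives the norm bound. By the Chernoff bound, every node has at least $0.45s^2d$ neighbors in $\mathbf R_\cap$ that lie in $V_\Delta$. For a moderate node, a deletion removes at most $5\log n$ of them. ∎

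**Proof of Lemma 3.** Let $U$ be the connected component of $o$ in the graph induced by $\mathbf A_\cap$ on $\{x\in V^D:\omega(x)>0\}$. Every node of $U$ is moderate and has $\omega\ge1/\Delta$. Let $a$ be the restriction of $\mathbf A_\cap/s$ to $U$, and let $\rho$ be the PageRank of $(a,\omega)$ from $o$. We show that $\rho$ is large on many nodes, and use Lemma 1 to transfer this to both observed graphs.

*Step 1: applying Lemma 1.* Fix $i$. Let $b$ be the restriction of $\mathbf A_i$ to $U$, so that $sa\le b$. Let $\mu_i$ be the PageRank of $(\mathcal G_i^D,\omega_i^D)$ from $o$, restricted to $U$. By (1) and connectivity, $\rho$ and $\mu_i$ are positive on $U$. Since $\omega\le\omega_i^D$, equation (1) for $\mu_i$ implies (6) with

$$k(x)=\sum_{y\notin D_i}\mathbf A_i(x,y)\,\omega_i^D(y)\le\sum_{y\in V}\mathbf A_i(x,y)\,\omega(y)+3\zeta\Delta' .$$

By Lemma 2(a) and the definition of $U$,

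$$k_a(x)\ge\frac1s\sum_{y\in V}\mathbf A_\cap(x,y)\,\omega(y)-\frac{5\log n}{s}.$$

So Lemma 2(c) and (5) give $k-k_a\le C\sqrt{\Delta\log n}\le d/4$.

Take $\delta=8\log(3/s)/\log\Lambda$, which is at most $1$ for large $n$. Then

$$(3/s)^{2/\delta}\|a-b\|\le C\Lambda^{1/4}\sqrt\Delta=Cd\,\Lambda^{-1/4}\le d/4 .$$

Lemma 1 now yields

$$\sum_{x\in U}\omega(x)\frac{\rho(x)^{2+\delta}}{\mu_i(x)}\le2,\qquad i=1,2. \tag{9}$$

*Step 2: the walk spreads.* For $\tau\ge10/n$, define

$$S=\{x\in U:\rho(x)>\tau\},\qquad \Psi(\tau)=\sum_{x\in U}\omega(x)\min\{\rho(x),\tau\}.$$

Write $\omega(S)=\sum_{x\in S}\omega(x)$, so that $\omega(S)\le\Psi(\tau)/\tau\le n/10$. Summing (1) over $U\setminus S$ with weights $\omega$ gives the flow identity

$$\sum_{x\in S,\;y\in U\setminus S}\omega(x)\omega(y)\,a_{xy}\big(\rho(x)-\rho(y)\big)=d\sum_{y\in U\setminus S}\omega(y)\rho(y)-d\,\mathbf 1\{o\notin S\}. \tag{10}$$

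The right side is at most $d\,\Psi(\tau)$.

Let $z(x)=\omega(x)\,(\min\{\rho(x),d\tau\}-\tau)_+$, and put $I=\sum_xz(x)=\Psi(d\tau)-\Psi(\tau)$. Then $\|z\|^2\le d\tau I$ and $\|\omega\mathbf 1_S\|^2\le\Psi(\tau)/\tau$. We have $a\ge\mathbf R_\cap$ on $U$, and for $x\in U$ the neighbors provided by Lemma 2(d) lie in $U$ and have weight $1$. So the left side of (10) is at least

$$\begin{aligned}0.4s^2dI-z^\top\mathbf R_\cap(\omega\mathbf 1_S)&\ge0.4s^2dI-ps^2I\,\omega(S)-C\sqrt d\,\|z\|\,\|\omega\mathbf 1_S\|\\&\ge0.3s^2dI-Cd\sqrt{I\,\Psi(\tau)} .\end{aligned}$$

Hence $I\le C\Psi(\tau)$, and so $\Psi(d\tau)\le C\Psi(\tau)$.

Since $\rho\le1/\omega\le\Delta$, we have $\Psi(\tau)=1$ for $\tau\ge\Delta$. Iterating $\lceil2\log n/\log d\rceil$ times and using $\Lambda\le d$, we obtain

$$\Psi(\tau)\ge n^{-C/\log d}\ge Q^{-C}\qquad\text{for all }\tau\ge10/n. \tag{11}$$

*Step 3: many nodes have large $\rho$.* Suppose also that $\tau\le1/\Delta$. By (1), $\rho(o)\ge d/(d+3\Delta/s)>\tau$, so $o\in S$. At most $\Delta'|S|$ nodes $y\in U\setminus S$ are adjacent to $S$. By (1), each of them satisfies

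$$\sum_xa_{xy}\,\omega(x)\rho(x)\le(d+\Delta'/s)\,\tau .$$

Using this to bound the left side of (10) gives

$$\Psi(\tau)\le\tau|S|+\frac{\Delta'(d+\Delta'/s)}{d}\,\tau|S|\le\Delta^2\tau|S| .$$

Each $x\in S$ has an $\mathbf R_\cap$-neighbor $w\in V_\Delta\cap U$. By (1) and $\omega(x)\ge1/\Delta$, this neighbor has $\rho(w)\ge\tau/(4\Delta^2)\ge Q^{-3}\tau$. Each such $w$ arises from at most $3\Delta$ nodes $x$. Together with (11), this gives a constant $\kappa_1=\kappa_1(s)\ge1$ such that

$$\big|\{w\in V_\Delta\cap U:\ \rho(w)\ge Q^{-3}\tau\}\big|\ge Q^{-\kappa_1}/\tau. \tag{12}$$

*Step 4: conclusion.* Let $\kappa_2=\kappa_1+10+8\log(3/s)$ and $\kappa=\kappa_1+\kappa_2+1$. Take $\tau=Q^{\kappa_2}\sigma$, which lies in $[10/n,1/\Delta]$. Note that $\tau^{\delta}\ge n^{-\delta}\ge Q^{-8\log(3/s)}$. If a node $w$ of the set in (12) has $\mu_i(w)<\sigma$, then its term in (9) is at least

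$$\frac{(Q^{-3}\tau)^{2+\delta}}{\sigma}\ge Q^{\kappa_2-9}\,\tau^{1+\delta}\ge Q^{\kappa_1+1}\tau .$$

So at most $4Q^{-\kappa_1-1}/\tau$ nodes of that set have $\mu_1(w)<\sigma$ or $\mu_2(w)<\sigma$. At least $Q^{-\kappa_1}/(2\tau)\ge Q^{-\kappa}/\sigma$ nodes remain. They and $o$ have weight $1$ in both graphs, so $P_i^D(o,w)=\mu_i(w)\ge\sigma$ for $i=1,2$. ∎

**Proof of Lemma 4.** Condition on the graphs and colors, and assume the event of Lemma 2. The algorithm's $\sigma$ lies in the range of Lemma 3, because $Q^{\kappa+1}\sigma=\theta\le1$. For $x\in V_\Delta\cap V^D$, the set given by Lemma 3 contains no seed with probability at most $\exp(-\theta Q^{-\kappa}/\sigma)=e^{-Q}$. If it contains a seed, then $(x,x)\in W^D$.

For any $x$, at most $1/\sigma$ nodes $w$ have $P_1^D(x,w)\ge\sigma$. With probability at least $1-e^{-Q}$, at most $2Q^{\kappa+1}$ of them are seeds. For each seed $w$, at most $1/\sigma$ nodes $y$ have $P_2^D(y,w)\ge\sigma$. So row $x$ has at most $2Q^{\kappa+1}/\sigma=2nQ^{-24}\le n\Delta^{-23}$ pairs. Columns are treated in the same way. Since $Q\ge C_0^2\log n$, a union bound over $x$ and $D$ finishes the proof. ∎

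**Proof of Lemma 5.** A node nominates at most one node for each color and each set of $r$ neighbors. By (5), the number of its nominations is at most

$$\Delta(\Delta')^r\le\Delta\Delta'\,n^{1/5+o(1)}\le n^{1/4}.$$

Since list membership requires nomination in both directions, this proves both size bounds.

Now condition on the colors, and fix $D$ and $x\in V^D$. Let $j$ be the color of $x$ in $\mathcal G_2$, so that $D'$ deletes $x$ from both graphs. Condition further on the seeds and on the variables of all pairs that do not contain $x$. This determines $W^{D'}$. For each $y\ne x$, it also determines the set

$$K_y=\{x':\ (x',y')\in W^{D'}\text{ for some neighbor }y'\ne x\text{ of }y\text{ in }\mathcal G_2^D\}.$$

If $|K_y|\le\Delta'n\Delta^{-23}$, then the conditional probability that $x$ has at least $r$ of its $\mathcal R$-neighbors in $K_y$ is at most

$$(p|K_y|)^r\le\Delta^{-20r}\le n^{-4}.$$

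By a union bound, with high probability this happens for no triple $(D,x,y)$.

Assume also the events of Lemmas 2 and 4, and let $x$ be moderate. A candidate $y\ne x$ covers exactly the nodes of $K_y$, and $|K_y|\le\Delta'n\Delta^{-23}$. So $y$ covers fewer than $r$ of the $\mathcal R$-neighbors of $x$.

By Lemma 2(d), $x$ has at least $r$ neighbors $x'$ in $\mathbf R_\cap$ that lie in $V_\Delta\cap V^{D'}$. The node $x$ of $\mathcal G_2$ is a candidate, and it covers each of them because $(x',x')\in W^{D'}$. Hence $x$ nominates its true partner. The reverse direction is symmetric. ∎

**Proof of Lemma 6.** First let $u=v$, and assume the events of Lemmas 2 and 5. Every $x\in X$ is moderate by Lemma 2(b). If $x\notin D_2$, then $x\in H^D(x)\cap N_0(u)$. At most $2\log n$ neighbors of $u$ lie in $D_2$, which proves the first claim.

Now let $u\ne v$, and let $j$ be the color of $u$ in $\mathcal G_2$. Then $D$ deletes $u$ from both graphs. Condition on the colors, the seeds, and the variables of all pairs that do not contain $u$. This determines $H^D$ and $N_0(v)\setminus\{u\}$, and no list contains $u$. It suffices to treat the case in which $u$ has at most $\Delta'$ base neighbors, $|N_0(v)\setminus\{u\}|\le\Delta'$, and $|D_1|\le2n/\Delta$.

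Let $Y$ be the set of $x\in V_\Delta\setminus D_1$ whose list is disjoint from $N_0(v)\setminus\{u\}$ and from the lists of all base neighbors of $u$. By the size bounds of Lemma 5,

$$|Y|\ge n/2-2n/\Delta-2\Delta'\sqrt n\ge0.49n .$$

Let $X'=\{x:R_{ux}\xi^1_{ux}=1\}$. This set contains each $x\ne u$ independently with probability $ps$. With probability at least $1-n^{-3}$, we have $|X'\cap Y|\ge0.45sd$ and $|X'|\le2d$.

Say that two distinct nodes *conflict* if their lists intersect. Each node conflicts with at most $\sqrt n$ others. Condition on a value $|X'|\le2d$, and reveal the nodes of $X'$ in a random order. Each conflicts with an earlier one with conditional probability at most $2d\sqrt n/(n-1-2d)\le n^{-2/5}$. So at least ten nodes conflict with an earlier one with probability at most $(2dn^{-2/5})^{10}\le n^{-3}$. The same bound holds for the reversed order. Thus, with probability at least $1-2n^{-3}$, at most $20$ nodes of $X'$ conflict with another node of $X'$.

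Every node of $N_1(u)$ is a base neighbor of $u$ or lies in $X'$. So, on the event of Lemma 2(a), all but at most $20$ nodes of $X'\cap Y$ belong to $X$ and are counted by $M_j(u,v)$. Hence $M_j(u,v)\ge0.45sd-20\ge sd/4$. A union bound over $(u,v)$ finishes the proof. ∎

**Proof of Lemma 7.** Clearly $g(0)=1$. If $s\ge1/2$, then $|g|\le1=\eta\sqrt{\Delta/\log n}$, and for $m\ge1$,

$$\mathbb E\,g({\rm Binom}(m,s))=\big(1-s+s(1-1/s)\big)^m=0 .$$

Let $s<1/2$ and $q=s(2-s)$. The choice of $\ell$ gives $(1-s)^\ell\le\eta$ and $(3-2s)^\ell\le3\sqrt{\Delta/\log n}$. Since $1/s-1>1$,

$$|g(k)|\le\mathbb E\,(1/s-1)^L=\big((1-s)(3-2s)\big)^\ell\le3\eta\sqrt{\Delta/\log n}.$$

For $m\ge1$, the identity $\sum_{k\le L}(-1)^k\binom mk=(-1)^L\binom{m-1}{L}$ gives

$$\mathbb E\,g({\rm Binom}(m,s))=(1-s)^m\,\mathbb E\Big[(-1)^L\binom{m-1}{L}\Big]=\frac{(1-s)^m}{2\pi\mathrm i}\oint(1+z)^{m-1}\Big(1-q-\frac qz\Big)^{\ell}\frac{dz}{z}.$$

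Integrate over the circle $z=-1+e^{\mathrm i\phi}/(1-s)$, which encloses $0$. On this circle $(1-q)z-q=(1-s)e^{\mathrm i\phi}-1$, whose modulus equals $(1-s)|z|$. So $|1-q-q/z|=1-s$. Also $|z|\ge s/(1-s)$. The expression is therefore at most $(1-s)^{\ell+1}/s\le\eta/s$ in absolute value. ∎

## Appendix B. Proof of Theorem 2

We choose the base graph at random. Fix $m=\lfloor n^{1/4}\rfloor$ disjoint pairs of nodes, called *twins*, and let $q=\Delta/(20n)$. For each twin pair and each non-twin node $w$, independently with probability $q$, join $w$ to both twins.

The maximum degree is at most $\Delta$ with high probability. Indeed, a twin has larger degree with probability at most $(e/20)^\Delta\le n^{-1}$, and a non-twin is joined to three or more pairs with probability at most $(mq)^3\le n^{-3/2}$. By averaging, it suffices to show that every estimator succeeds with probability $o(1)$ on this random base graph.

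With probability $1-O(m^2p)=1-o(1)$, the graph $\mathcal R$ has no edge among the $2m$ twins. We may therefore remove such edges from the model. Reveal $\pi$ on all non-twins, and reveal the image of each twin pair as an unordered set. What remains is one uniform sign for each pair, and the signs and observations of different pairs are independent. With high probability, at least $m/5$ pairs contain no seed.

Fix such a pair. For each non-twin $w$, we observe four bits that record its adjacency to the two twins in the two graphs. Given the sign, these patterns are independent over $w$, with law

$$\nu_\pm=q\,{\rm Bern}(s)^{\otimes4}+(1-q)\,\nu'_\pm .$$

Here $\nu'_\pm$ is the law when $w$ has no base edge to the pair. The laws $\nu'_+$ and $\nu'_-$ give the same mass to the zero pattern, and mass at most $2p$ to the others. Every pattern has $\nu_-$-mass at least $qc_s$, where $c_s=\min\{s,1-s\}^4$. Hence

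$${\rm KL}(\nu_+\|\nu_-)\le\chi^2(\nu_+\|\nu_-)\le\frac{16p^2}{qc_s}.$$

Summing over $w$, the total divergence is at most $320d^2/(c_s\Delta)$. This is at most $(\log n)/8$ when $c$ is small.

The Bretagnolle–Huber inequality states that $1-{\rm TV}\ge e^{-{\rm KL}}/2$. So any guess of the sign is wrong with probability at least $n^{-1/8}/4$. All signs are therefore guessed correctly with probability at most $(1-n^{-1/8}/4)^{m/5}+o(1)=o(1)$. ∎

## Appendix C. Proof of Theorem 3

Select each node of $\mathcal G_1$ with probability $Q^{C_1}/n$, and abort in the unlikely event that more than $2Q^{C_1}$ nodes are selected. For every injection of the selected nodes into $\mathcal G_2$, run the algorithm with these pairs as seeds. Among the outputs that are permutations, return one that maximizes the overlap

$${\rm ov}(\pi')=\sum_e\mathbf A_1(e)\,\mathbf A_2(\pi'(e)).$$

This takes the stated time. By Theorem 1, $\pi$ is among the outputs with high probability. It remains to show that $\pi$ is the unique maximizer of the overlap among all permutations.

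Take $\pi$ to be the identity, and let $\pi'$ move $k\ge2$ nodes. Then $\pi'$ moves at least $k(n-2)/2$ unordered pairs $e$, and at most $k\Delta$ of them have $\pi'(e)\in\mathcal B$. Among the others, we can greedily choose at least $kn/7$ pairs for which the sets $\{e,\pi'(e)\}$ are disjoint. Each chosen pair has $R_e=1$ and $R_{\pi'(e)}=0$ with probability $p(1-p)$, independently. Let $N$ be the number of edges of $\mathcal G_0$ that $\pi'$ maps to non-edges. By the Chernoff bound and (5), $N\ge kd/10$ with probability at least $1-n^{-2k}$.

Condition on a parent graph with $N\ge kd/10$ and maximum degree at most $3\Delta$. The difference ${\rm ov}(\pi)-{\rm ov}(\pi')$ has mean $s^2N$. It depends on at most $6k\Delta$ of the variables $\xi_e^i$, and each changes it by at most $1$. By McDiarmid's inequality and (5), it is nonpositive with probability at most

$$\exp\Big(-\frac{s^4kd^2}{300\Delta}\Big)\le n^{-2k}.$$

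At most $n^k$ permutations move exactly $k$ nodes. A union bound over $k\ge2$ finishes the proof. ∎

## Appendix D. Complexity

There are $O(\Delta^5)$ deletions. For each one, $W^D$ is computed by two matrix inversions and one matrix product, in $O(n^3)$ operations.

In the masking module there are $O(n\Delta^4)$ triples $(D,x,j)$. Each takes $O(n\Delta^2+n^{5/4}\log n)$ operations. In the testing module there are $n^2\Delta$ triples $(u,v,j)$, and each takes $O(\Delta n^{1/4})$ operations.

The total is $O(n^3\Delta^5)$. Because the modules enforce their own degree bounds, this holds for every input, including the incorrect seeds used in Appendix C.

## Appendix E. Limitations

1. For $s<1/2$, there is a gap between the perturbation required by Theorem 1 and the lower bound of Theorem 2.
2. The exponent $C_1$ is large and has not been optimized, so the results are asymptotic. We prove no lower bound on the number of seeds above the threshold. The low-degree evidence of [5] suggests that a constant number cannot suffice in general, even for the empty base graph.
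3. Our algorithm is designed by hand. It shows that matching from few seeds across all sparse graph categories is possible after smoothing, but it does not show that training SeedGNN finds such a procedure.
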